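\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}

\title{Spectral alignment of kernel matrices:\\ a short proof via local means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two Mat\'ern kernels of different smoothness, the Rayleigh quotients of
the kernel matrices differ at most by a factor governed by the separation
distance of the points. Wenzel and Iske derived this from an Ingham-type
theorem, a localization estimate and a bound on the smallest eigenvalue.

We give a short proof that needs none of these three results. It rests on
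Plancherel's theorem and on the orthogonality of bump functions with disjoint
supports. It covers all Sobolev orders above $d/2$ and arbitrary finite point
sets in $\R^d$, with a constant independent of the domain; for unbounded
domains we correct a misprinted exponent in the original statement. The
eigenvalue bound and the localization estimate follow as corollaries, and the
upper estimate carries over to polyharmonic splines under the usual moment
conditions.
\end{abstract}

\section{Introduction}

Interpolating scattered data with a kernel $k$ at points
$X=\{x_1,\dots,x_n\}\subset\R^d$ leads to a linear system with the kernel
matrix $k(X,X)=(k(x_i,x_j))_{i,j=1}^n$. The spectrum of this matrix decides how
stable the method is, and lower bounds for its smallest eigenvalue in terms of
the separation distance $q_X$ are classical
\cite{NW91,Schaback95,Wendland05}. Bounds of this kind also enter the theory
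of band-limited interpolation and of Bernstein inequalities for kernel spaces
\cite{NWW06}.

Wenzel and Iske \cite[Theorem~9]{WI} compared the whole quadratic forms of two
kernel matrices. If $A$ and $A^{(\sigma)}$ belong to the Mat\'ern kernels of
Sobolev orders $\tau\ge\sigma\tau>d/2$, their main theorem says for points in a
bounded domain that
\[
 \alpha^\top A\alpha\;\le\;\alpha^\top A^{(\sigma)}\alpha
 \;\le\; C\,q_X^{-2(1-\sigma)\tau}\,\alpha^\top A\alpha
 \qquad\text{for all }\alpha\in\R^n .
\]
The substance lies in the second inequality. Its proof in \cite{WI} combines
both halves of a multivariate Ingham-type theorem, a frequency localization
estimate of Narcowich, Ward and Wendland \cite[Lemma~3.3]{NWW06}, H\"older's
inequality and the lower bound on the smallest eigenvalue. The deduction can be
shortened by comparing the two Fourier transforms pointwise after localizing.
This leaves the difficulty inside the localization estimate, whose proof needs
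the eigenvalue bound and a separate bound on the high frequencies.

Here we prove the theorem directly. We place a bump function of width $r$ at
each point and write the quadratic form, up to constants, as an integral over
$r$ in which the smoothness enters only through a power of $r$. For $r\le q_X$
the bumps are orthonormal, so this part of the integral can be evaluated. For
$r\ge q_X$ it suffices to compare two powers of $r$. The complete argument
consists of Lemma~\ref{lem:scales} and the few lines that prove
Theorem~\ref{th:main}.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:means}
proves the integral representation and describes its origins.
Section~\ref{sec:stability} contains the main result, a comparison with the
statement printed in \cite{WI}, and some consequences.
Section~\ref{sec:example} shows that the exponent is optimal on domains
containing a line segment, and Section~\ref{sec:conclusion} gives an outlook.

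\section{Background}
\label{sec:background}

\subsection{Translational invariant kernels}

Throughout, $X=\{x_1,\dots,x_n\}\subset\R^d$ consists of $n\ge2$ pairwise
distinct points, $\alpha\in\R^n$, and $\|\cdot\|$ is the Euclidean norm. We put
\[
 q_X:=\min_{i\ne j}\|x_i-x_j\|,\qquad \rho:=\min(q_X,1),\qquad
 S(\omega):=\sum_{j=1}^n\alpha_je^{-i\omega^\top x_j}.
\]
The Fourier transform is
$\hat f(\omega)=(2\pi)^{-d/2}\int_{\R^d}f(x)e^{-i\omega^\top x}\dd x$. The
Mat\'ern kernel of Sobolev order $t>d/2$ is
\[
 k_t(x,z)=\Phi_t(x-z),\qquad
 \Phi_t(x):=(2\pi)^{-d/2}\int_{\R^d}(1+\|\omega\|^2)^{-t}
 e^{i\omega^\top x}\dd\omega ,
\]
so that $\hat\Phi_t(\omega)=(1+\|\omega\|^2)^{-t}$. Inserting this definition
into the quadratic form of $A_t:=k_t(X,X)$ gives
\begin{equation}\label{eq:fourier}
 \alpha^\top A_t\alpha
 =(2\pi)^{-d/2}\int_{\R^d}(1+\|\omega\|^2)^{-t}\,|S(\omega)|^2\dd\omega .
\end{equation}
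This identity is the only property of the kernels that the proof of the main
result uses. We write $F\asymp G$ if $aG\le F\le bG$ with constants $a,b>0$
that depend only on $d$ and $t$.

\subsection{Norm equivalent kernels}

Two positive definite kernels on $\Omega\subseteq\R^d$ are called norm
equivalent if their reproducing kernel Hilbert spaces contain the same
functions and carry equivalent norms. By the reproducing property,
\begin{equation}\label{eq:dual}
 \alpha^\top k(X,X)\alpha
 =\sup\Big\{\Big|\sum_{j=1}^n\alpha_jf(x_j)\Big|^2 :
 \|f\|_{\mathcal H_k(\Omega)}\le1\Big\}
 \qquad\text{for }X\subset\Omega .
\end{equation}
Hence the quadratic forms of norm equivalent kernels agree up to factors that
are bounded above and below independently of $X$ and $\alpha$
(cf.\ \cite[Theorem~2]{WI}).

\section{Estimates on local means}
\label{sec:means}

\subsection{The quadratic form as an integral over scales}

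For each dimension $d$ we fix a smooth radial function $\psi\ge0$ with support
in the open ball $B_{1/2}(0)$ and $\|\psi\|_{L^2(\R^d)}=1$. For $r>0$ let
$\psi_r(x):=r^{-d/2}\psi(x/r)$ and
\[
 E(r):=\Big\|\sum_{j=1}^n\alpha_j\,\psi_r(\cdot-x_j)\Big\|_{L^2(\R^d)}^2\;\ge0 .
\]
The functions $\psi_r(\cdot-x_j)$ have norm one, and for $r\le q_X$ their
supports are disjoint. Therefore
\begin{equation}\label{eq:disjoint}
 E(r)=\|\alpha\|^2\qquad\text{for }0<r\le q_X .
\end{equation}

\begin{lemma}\label{lem:scales}
For $t>d/2$ there are $a_t,b_t>0$, depending only on $d$ and $t$, such that for
all $X$ and $\alpha$
\[
 a_t\,\rho^{2t-d}N_t\;\le\;\alpha^\top A_t\alpha\;\le\;b_t\,\rho^{2t-d}N_t,
 \qquad
 N_t:=\|\alpha\|^2+\int_\rho^1\Big(\frac r\rho\Big)^{2t-d}E(r)\,\frac{\mathrm dr}{r}.
\]
\end{lemma}

\begin{proof}
Since $\hat\psi$ is a radial Schwartz function, we have
$|\hat\psi(\omega)|^2=g(\|\omega\|)$ with $g\ge0$ continuous and rapidly
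decreasing. Moreover $g(0)>0$ because $\int\psi>0$. Plancherel's theorem gives
$E(r)=r^d\int_{\R^d}g(r\|\omega\|)\,|S(\omega)|^2\dd\omega$, so by Tonelli's
theorem
\begin{equation}\label{eq:tonelli}
 \int_0^1r^{2t-d}E(r)\,\frac{\mathrm dr}{r}
 =\int_{\R^d}m(\|\omega\|)\,|S(\omega)|^2\dd\omega,
 \quad m(u):=\int_0^1r^{2t-1}g(ru)\dd r .
\end{equation}
The function $m$ is continuous and positive on $[0,\infty)$, and as
$u\to\infty$
\[
 u^{2t}m(u)=\int_0^uv^{2t-1}g(v)\dd v\;\longrightarrow\;
 M_t:=\int_0^\infty v^{2t-1}g(v)\dd v\in(0,\infty).
\]
Thus $m(u)\asymp(1+u^2)^{-t}$ on $[0,\infty)$. Comparing
Eq.~\eqref{eq:tonelli} with Eq.~\eqref{eq:fourier}, and then using
Eq.~\eqref{eq:disjoint} for $r\le\rho$, we obtain
\begin{align*}
 \alpha^\top A_t\alpha&\asymp\int_0^1r^{2t-d}E(r)\,\frac{\mathrm dr}{r}\\
 &=\rho^{2t-d}\bigg(\frac{\|\alpha\|^2}{2t-d}
 +\int_\rho^1\Big(\frac r\rho\Big)^{2t-d}E(r)\,\frac{\mathrm dr}{r}\bigg)
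 \asymp\rho^{2t-d}N_t .\qedhere
\end{align*}
\end{proof}

Both ingredients of this lemma are classical. Up to a constant,
$\alpha^\top A_t\alpha$ is the squared $H^{-t}(\R^d)$ norm of
$\sum_j\alpha_j\delta_{x_j}$, and the first equivalence in the last display is
an elementary Hilbert space case of the description of function spaces by local
means \cite{Triebel92}. Viewed as a decomposition of a kernel into compactly
supported positive definite pieces, it is familiar from mathematical physics
\cite{FdlL86,HS02,Bauerschmidt13}. A closely related recent use is due to
Hess-Childs, Rosenzweig and Serfaty \cite{HRS25}, who cut a scale integral for
the Riesz potential at the typical distance between particles. For kernel
matrices, mixtures of Gaussians were used in \cite{NW91}. Removing the
off-diagonal terms by an auxiliary function of small support, as in
Eq.~\eqref{eq:disjoint}, goes back to Ingham \cite{Ingham36} and also underlies
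\cite[Appendix~A]{WI}. Our contribution is the observation that the two ideas
together reduce the theorem of Wenzel and Iske to the monotonicity of $N_t$
in $t$.

\subsection{The lower bound on $\lambda_{\min}(A_t)$}

The known stability bound (see \cite{Schaback95} and \cite[Corollary~5]{WI})
can be read off from the lemma. It is not needed for the main result.

\begin{cor}\label{cor:lambda}
For $t>d/2$ and all $X$ we have
$\lambda_{\min}(A_t)\ge a_t\min(q_X,1)^{2t-d}$.
\end{cor}

\begin{proof}
Use $N_t\ge\|\alpha\|^2$ in Lemma~\ref{lem:scales}.
\end{proof}

\section{Stability estimates}
\label{sec:stability}

\subsection{Spectral alignment of kernel matrices}

In the notation of \cite{WI}, the two matrices to be compared are $A:=A_\tau$
and $A^{(\sigma)}:=A_{\sigma\tau}$.

\begin{theorem}[Main result]\label{th:main}
Let $\tau>d/2$ and $\sigma\in(\frac d{2\tau},1]$. There is a constant
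$C_\sigma>0$, depending only on $d$, $\tau$ and $\sigma$, such that for every
set $X\subset\R^d$ of $n\ge2$ pairwise distinct points and every
$0\ne\alpha\in\R^n$
\begin{equation}\label{eq:main}
 \frac{\alpha^\top A\alpha}{\|\alpha\|^2}
 \;\le\;\frac{\alpha^\top A^{(\sigma)}\alpha}{\|\alpha\|^2}
 \;\le\;C_\sigma\min(q_X,1)^{-2(1-\sigma)\tau}\,
 \frac{\alpha^\top A\alpha}{\|\alpha\|^2}.
\end{equation}
In particular, the factor $\min(q_X,1)^{-2(1-\sigma)\tau}$ may be replaced by
\begin{enumerate}
\item[(i)] $(q_X^2+c_0^2)^{(1-\sigma)\tau}\,q_X^{-2(1-\sigma)\tau}$, for any
$c_0\ge1$;
\item[(ii)] $\max(1,\diam\Omega)^{2(1-\sigma)\tau}\,q_X^{-2(1-\sigma)\tau}$, if
$X$ lies in a bounded set $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s:=\sigma\tau\in(d/2,\tau]$. The first inequality follows from
Eq.~\eqref{eq:fourier}, as $(1+\|\omega\|^2)^{-\tau}\le(1+\|\omega\|^2)^{-s}$.
In the integral defining $N_t$ we have $r/\rho\ge1$ and $E(r)\ge0$, so
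$N_s\le N_\tau$. Lemma~\ref{lem:scales} now yields
\[
 \alpha^\top A_s\alpha\;\le\;b_s\,\rho^{2s-d}N_s\;\le\;b_s\,\rho^{2s-d}N_\tau
 \;\le\;\frac{b_s}{a_\tau}\,\rho^{-2(\tau-s)}\,\alpha^\top A_\tau\alpha ,
\]
which is the second inequality with $C_\sigma=b_s/a_\tau$. For (i) and (ii),
write $\rho^{-1}=\max(1,q_X)/q_X$ and use $\max(1,q_X)^2\le q_X^2+c_0^2$ and
$q_X\le\diam\Omega$, respectively.
\end{proof}

The next two remarks match Theorem~\ref{th:main} with the statement and the
constant in \cite[Theorem~9]{WI}.

\begin{rem}[The printed statement]\label{rem:printed}
Part (ii) is the estimate for bounded domains in \cite[Eq.~(11)]{WI}. Part (i)
is the estimate for general domains in \cite[Eq.~(10)]{WI}, where $c_0>\pi$
depends only on $d$, except that $q_X^{2\tau}+c_0^2$ is printed there in place
of $q_X^2+c_0^2$. This is a misprint: the term is taken from
\cite[Eq.~(8)]{WI}, where it reads $q_X^2+c_0^2$.

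Theorem~\ref{th:main} also implies the printed version in every case in which
that version is true. For $\sigma=1$ the two agree. For bounded $\Omega$ it
follows from (ii), since $q_X^{2\tau}+c_0^2\ge1$. For $\tau\ge1$ it follows
from Eq.~\eqref{eq:main}, since $\max(1,q_X)^2\le q_X^{2\tau}+c_0^2$. In the
remaining case $\Omega$ is unbounded, $\sigma<1$ and $\tau<1$, hence $d=1$.
Then the printed factor tends to zero as $q_X\to\infty$, and two distant points
of $\Omega$ give a contradiction to the first inequality in
Eq.~\eqref{eq:main}.
\end{rem}

\begin{rem}[The constant]
The constant in \cite[Eq.~(12)]{WI} has the form $2K^{1-\sigma}$, where $K$
involves the unspecified constant of the localization estimate. We obtain this
dependence on $\sigma$ as well, without the factor $2$. Fix
$\sigma_0\in(\frac d{2\tau},1)$, let $\sigma\in[\sigma_0,1]$ and put
$\theta:=(1-\sigma)/(1-\sigma_0)$. H\"older's inequality in
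Eq.~\eqref{eq:fourier} and Theorem~\ref{th:main} for $\sigma_0$ give
\[
 \alpha^\top A^{(\sigma)}\alpha
 \le(\alpha^\top A^{(\sigma_0)}\alpha)^\theta(\alpha^\top A\alpha)^{1-\theta}
 \le C_{\sigma_0}^\theta\,\rho^{-2(1-\sigma)\tau}\,\alpha^\top A\alpha .
\]
So for $\sigma\in[\sigma_0,1]$ one may take $C_\sigma=K^{1-\sigma}$ with
$K:=C_{\sigma_0}^{1/(1-\sigma_0)}$.
\end{rem}

The applications in \cite[Section~4.2]{WI} follow as they do there, and
$\Omega$ need not be bounded.

\begin{cor}
Let $\tau$ and $\sigma$ be as in Theorem~\ref{th:main}. Let $\tilde A$ and
$\tilde A^{(\sigma)}$ be the kernel matrices of two kernels that are norm
equivalent on $\Omega\subseteq\R^d$ to $k_\tau$ and $k_{\sigma\tau}$,
respectively. Then there are $c,C>0$, independent of $X\subset\Omega$ and
$\alpha$, with
\[
 c\,\alpha^\top\tilde A\alpha\le\alpha^\top\tilde A^{(\sigma)}\alpha
 \le C\rho^{-2(1-\sigma)\tau}\,\alpha^\top\tilde A\alpha .
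\]
The same inequalities hold between the ordered eigenvalues
$\lambda_i(\tilde A)$ and $\lambda_i(\tilde A^{(\sigma)})$, and the spectral
condition number of $\tilde A^{-1/2}\tilde A^{(\sigma)}\tilde A^{-1/2}$ is at
most $(C/c)\rho^{-2(1-\sigma)\tau}$.
\end{cor}

\begin{proof}
Theorem~\ref{th:main} and Eq.~\eqref{eq:dual} give the first claim. The
Courant--Fischer theorem gives the second, and the substitution
$\alpha=\tilde A^{-1/2}\beta$ gives the third.
\end{proof}

\subsection{Localization estimate}

The localization estimate, which is an input in \cite{WI} and in the later
paper \cite{WI25}, is now a consequence of the main result. For bounded
$\Omega$ we have $\rho^{-1}\le\max(1,\diam\Omega)/q_X$, so the following
statement contains \cite[Theorem~7]{WI}.

\begin{cor}\label{cor:localization}
For $t>d/2$ and $\varepsilon\in(0,1)$ there is $a>0$, depending only on $d$,
$t$ and $\varepsilon$, such that for all $X$, all $\alpha$ and all
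$R\ge a/\rho$
\[
 \int_{\|\omega\|\ge R}\frac{|S(\omega)|^2}{(1+\|\omega\|^2)^{t}}\dd\omega
 \;\le\;\varepsilon\int_{\R^d}\frac{|S(\omega)|^2}{(1+\|\omega\|^2)^{t}}\dd\omega .
\]
\end{cor}

\begin{proof}
Let $s$ be the midpoint of $(d/2,t)$. By Eq.~\eqref{eq:fourier} and
Theorem~\ref{th:main}, the left-hand side is at most
\[
 R^{-2(t-s)}\int_{\R^d}\frac{|S(\omega)|^2}{(1+\|\omega\|^2)^{s}}\dd\omega
 \le C\,(R\rho)^{-2(t-s)}
 \int_{\R^d}\frac{|S(\omega)|^2}{(1+\|\omega\|^2)^{t}}\dd\omega
\]
with $C=C(d,t)$. Choose $a$ such that $Ca^{-2(t-s)}\le\varepsilon$.
\end{proof}

\subsection{Polyharmonic splines}

Wenzel and Iske mention an extension to polyharmonic splines and omit it as
more technical. For the upper estimate, the present argument only requires a
change of the range of integration.

For $t>d/2$ let $\Psi_t(x):=(-1)^{\lfloor t-d/2\rfloor+1}\|x\|^{2t-d}$,
multiplied by $\log\|x\|$ if $2t-d$ is an even integer, with $\Psi_t(0):=0$.
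Put $P_t:=(\Psi_t(x_i-x_j))_{i,j=1}^n$. We use the standard counterpart of
Eq.~\eqref{eq:fourier}, see \cite[Corollary~8.13, Theorems~8.16 and
8.17]{Wendland05}: there is $\gamma_t>0$, depending only on $d$ and $t$, such
that
\begin{equation}\label{eq:poly}
 \alpha^\top P_t\alpha=\gamma_t\int_{\R^d}\|\omega\|^{-2t}\,|S(\omega)|^2\dd\omega
\end{equation}
whenever $\sum_j\alpha_jp(x_j)=0$ for all polynomials $p$ of degree at most
$t-d/2$.

\begin{theorem}\label{th:poly}
Let $d/2<s\le\tau$. There is $C>0$, depending only on $d$, $s$ and $\tau$, such
that
\[
 \alpha^\top P_s\alpha\le C\,q_X^{-2(\tau-s)}\,\alpha^\top P_\tau\alpha
\]
for all $X$ and all $\alpha$ that satisfy $\sum_j\alpha_jp(x_j)=0$ for every
polynomial $p$ of degree at most $\tau-d/2$.
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:poly} applies for $t=s$ and for $t=\tau$. If we integrate over
$r\in(0,\infty)$ in Eq.~\eqref{eq:tonelli}, then $m(u)$ becomes exactly
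$M_tu^{-2t}$. Together with Eq.~\eqref{eq:disjoint} this gives
\begin{align*}
 \alpha^\top P_t\alpha
 &=\frac{\gamma_t}{M_t}\int_0^\infty r^{2t-d}E(r)\,\frac{\mathrm dr}{r}\\
 &\asymp q_X^{2t-d}\bigg(\|\alpha\|^2
 +\int_{q_X}^\infty\Big(\frac r{q_X}\Big)^{2t-d}E(r)\,\frac{\mathrm dr}{r}\bigg).
\end{align*}
The bracket is nondecreasing in $t$, and the claim follows.
\end{proof}

\section{An example on the sharpness of the exponent}
\label{sec:example}

If $\Omega$ contains a line segment, the power of $q_X$ in
Theorem~\ref{th:main} cannot be improved uniformly over $X\subset\Omega$. Since
the kernels are radial, we may assume that the segment starts at the origin and
points along the first coordinate vector $e_1$. Fix an integer $\ell\ge\tau$.
For small $q>0$ take the points $jqe_1$ with the coefficients
$(-1)^j\binom{\ell}{j}$, $j=0,\dots,\ell$. Then $q_X=q$ and
$|S(\omega)|=|2\sin(q\omega_1/2)|^{\ell}$. Substituting $\xi=q\omega$ in
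Eq.~\eqref{eq:fourier} gives, for $d/2<t\le\tau$,
\[
 (2\pi)^{d/2}q^{d-2t}\,\alpha^\top A_t\alpha
 =\int_{\R^d}\frac{|2\sin(\xi_1/2)|^{2\ell}}{(q^2+\|\xi\|^2)^t}\dd\xi
 \;\longrightarrow\;
 \int_{\R^d}\frac{|2\sin(\xi_1/2)|^{2\ell}}{\|\xi\|^{2t}}\dd\xi
\]
as $q\to0$, by monotone convergence. The limit is positive, and it is finite
because $\ell\ge t$ and $2t>d$. Hence
$q^{2(1-\sigma)\tau}\,\alpha^\top A^{(\sigma)}\alpha/\alpha^\top A\alpha$ tends
to a positive number.

\section{Conclusion and outlook}
\label{sec:conclusion}

Up to constants, the quadratic form of a Mat\'ern kernel matrix of order
$t>d/2$ equals $\min(q_X,1)^{2t-d}$ times a quantity that is nondecreasing in
$t$ and at least $\|\alpha\|^2$. This one fact gives the spectral alignment
theorem of Wenzel and Iske, the lower bound on the smallest eigenvalue and the
localization estimate.

We have not optimized the constants, which depend on the choice of $\psi$. The
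argument relies on the algebraic decay of the Fourier transform, so it does not
apply as it stands to infinitely smooth kernels such as the Gaussian.

\begin{thebibliography}{99}

\bibitem{Bauerschmidt13}
R.~Bauerschmidt.
A simple method for finite range decomposition of quadratic forms and Gaussian
fields.
\emph{Probab. Theory Related Fields}, 157:817--845, 2013.

\bibitem{FdlL86}
C.~Fefferman and R.~de~la Llave.
Relativistic stability of matter I.
\emph{Rev. Mat. Iberoamericana}, 2:119--213, 1986.

\bibitem{HS02}
C.~Hainzl and R.~Seiringer.
General decomposition of radial functions on $\R^n$ and applications to
$N$-body quantum systems.
\emph{Lett. Math. Phys.}, 61:75--84, 2002.

\bibitem{HRS25}
E.~Hess-Childs, M.~Rosenzweig, and S.~Serfaty.
A sharp commutator estimate for all Riesz modulated energies.
arXiv:2511.13461, 2025.

\bibitem{Ingham36}
A.~E. Ingham.
Some trigonometrical inequalities with applications to the theory of series.
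\emph{Math. Z.}, 41:367--379, 1936.

\bibitem{NW91}
F.~J. Narcowich and J.~D. Ward.
Norms of inverses and condition numbers for matrices associated with scattered
data.
\emph{J. Approx. Theory}, 64(1):69--94, 1991.

\bibitem{NWW06}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland.
Sobolev error estimates and a Bernstein inequality for scattered data
interpolation via radial basis functions.
\emph{Constr. Approx.}, 24(2):175--186, 2006.

\bibitem{Schaback95}
R.~Schaback.
Error estimates and condition numbers for radial basis function interpolation.
\emph{Adv. Comput. Math.}, 3(3):251--264, 1995.

\bibitem{Triebel92}
H.~Triebel.
\emph{Theory of Function Spaces II}.
Birkh\"auser, Basel, 1992.

\bibitem{Wendland05}
H.~Wendland.
\emph{Scattered Data Approximation}.
Cambridge University Press, Cambridge, 2005.

\bibitem{WI}
T.~Wenzel and A.~Iske.
Spectral alignment of kernel matrices and applications.
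arXiv:2409.04263, 2024. Numbering refers to the version of August 2025.

\bibitem{WI25}
T.~Wenzel and A.~Iske.
Spectral equivalence of unsymmetric kernel matrices and applications.
arXiv:2509.24561, 2025.

\end{thebibliography}

\end{document}
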